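# Mutual Information Bounds for Blackboard Protocols under Sub-Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ sensors observes one sample from $P_\theta$ and writes $k$ bits on a public blackboard, producing a transcript $Y$. Han, Özgür and Weissman withdrew a step in their upper bound on $I(\theta;Y)$, and their two repairs use a product prior or a smooth one. We ask for which priors such a bound holds.

In the Gaussian location model with noise variance $\sigma^2$, we prove $I(\theta;Y)\lesssim nkK^2/\sigma^2$ for every $K$-sub-Gaussian prior of total variance at most $k\sigma^2$. A version that allows side information characterizes the sub-Gaussian priors among those of finite variance. In an arbitrary model, we prove $I(\theta;Y)\le 6\eta n2^k$, where $\eta$ is the contraction coefficient of the channel from the parameter to one sample. For one-bit sensors and Gaussian means on a $d$-dimensional hypercube of radius at most $\sigma$, we determine the worst-case order of the information in terms of the entropy deficit of the prior. In particular, interaction can gain a factor of order $\sqrt d$ under $t$-wise independent priors, for any fixed $t\ge2$.

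## 1. Introduction

A lower bound for distributed estimation usually places a prior on the parameter and shows that the transcript says little about it. Specifically, let

$$\theta\sim\pi,\qquad X_1,\dots,X_n\mid\theta\overset{\text{i.i.d.}}{\sim}P_\theta .$$

Sensor $i$ holds $X_i$ and writes $k$ bits on a blackboard, possibly over many rounds. An upper bound on $I(\theta;Y)$ then gives lower bounds for all losses at once through Fano's inequality and its variants.

Han, Özgür and Weissman [HÖW18] took $\theta=\theta_0+\delta U$ with $U$ uniform on $\{\pm1\}^d$. They bounded $I(U;Y)$ by a weighted sum of $\chi^2$-type terms and averaged each term over $U$. Their errata [HÖW-E] explains that this step is invalid under interaction, because the weights also depend on $U$. It recovers minimax lower bounds by replacing Fano's inequality with Assouad's lemma or the van Trees inequality.

The withdrawn step had a feature which both repairs lack. To leading order it used only the covariance of the prior, so it would have applied to packings, codes and mixtures. The repairs compare each parameter with its neighbors, which these priors need not provide. This suggests the following question.

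**Question 1.** *Which property of the prior ensures that a blackboard protocol gains information no faster than a simultaneous one?*

For the Gaussian model, two kinds of priors were understood.

- *Product priors.* Two-point priors and their products are treated by distributed data processing and direct-sum arguments [GMN14, BGM+16], or by coordinatewise bounds [ACL+20, ACST23, HÖW-E].
- *Log-Sobolev priors.* The Fisher information bounds of [BHÖ20, BÖ21] yield mutual information bounds when the prior satisfies a log-Sobolev inequality, by the argument of [ALPC19].

Both are special kinds of sub-Gaussian priors, and neither class is stable under mixing. In the other direction, [ACST22] shows that interaction helps in sparse and block-sparse problems.

Our contributions are as follows.

1. In the Gaussian location model, it suffices to replace the covariance by the sub-Gaussian constant, provided that the total variance is at most $k\sigma^2$. This is a condition on one-dimensional marginals only. It is also necessary if the bound is required to tolerate side information.
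2. In every statistical model we prove a bound proportional to $n2^k$, with no regularity or likelihood ratio assumption.
3. For priors on the hypercube, we show that the possible gain from interaction is governed by the entropy deficit. Our bound is tight for one-bit sensors, even under $t$-wise independence, once the normalized budget exceeds a constant multiple of $t$.

**Notations.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $D$ is the KL divergence, and $\mathsf W_2$ is the quadratic Wasserstein distance. We write $\Phi$ for the standard normal distribution function. Constants $c,C$ and those in $\lesssim,\asymp$ are universal unless indicated.

## 2. Main Results

### 2.1. Assumptions

A prior on $\mathbb R^d$ is *$K$-sub-Gaussian* if

$$\mathbb E e^{\langle v,\theta-\mathbb E\theta\rangle}\le e^{K^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d .$$

Its *total variance* is $V\triangleq\mathbb E\|\theta-\mathbb E\theta\|^2$.

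*Side information* is a random variable $W$ such that $W-\theta-X^n$ is a Markov chain and $I(\theta;W)<\infty$. It is announced for free, and the protocol may depend on it. Public randomness is the case where $W$ is independent of $\theta$. In statements without side information, public randomness is allowed and is regarded as part of $Y$.

The *information cost* of a protocol is

$$\mathsf{IC}\triangleq I(X^n;Y\mid\theta,W)\le nk\log2 .$$

### 2.2. Main Theorems

**Theorem 1 (Sub-Gaussian priors).** *Let $P_\theta=\mathcal N(\theta,\sigma^2I_d)$ and let $\pi$ be $K$-sub-Gaussian. For any side information and any blackboard protocol,*

$$\sqrt{I(\theta;W,Y)}\le\sqrt{I(\theta;W)}+\frac{CK}{\sigma}\sqrt{\mathsf{IC}+\frac{nV}{\sigma^2}} .\tag{1}$$

*In particular, without side information,*

$$I(\theta;Y)\le \frac{C^2K^2}{\sigma^2}\,n\Big(k+\frac V{\sigma^2}\Big).\tag{2}$$

The condition $nk\ge d^2$ in [HÖW-E] corresponds to $V\lesssim\sigma^2$, where the variance term is harmless.

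In general that term cannot be dropped. Take $\sigma=n=k=1$ and $\pi=\frac12\delta_0+\frac12\mathcal N(0,K^2I_d)$, with $K^2=20/\sqrt d$ and $d\ge400$. By Chebyshev's inequality, the bit $\mathbb 1\{\|X\|^2>d+10\sqrt d\}$ identifies the component with error at most $0.08$ (cf. the local tests in [SVvZ20]). Thus $I(\theta;Y)\asymp1\asymp K^2V$, while $K^2nk\to0$.

The next theorem shows that the best constant in (1) is of order $K$ for each individual prior.

**Theorem 2 (Converse).** *Let $V<\infty$. Suppose that (1) holds with a number $\kappa$ in place of $CK$, for all $\sigma$ and $n$, all binary $W$, and all simultaneous protocols with $k=1$. Then $\pi$ is $C\kappa$-sub-Gaussian.*

For a general model, write $P_\nu=\int P_\theta\,\nu(d\theta)$ and define

$$\eta\triangleq\sup_{\nu:\ 0<D(\nu\|\pi)<\infty}\frac{D(P_\nu\|P_\pi)}{D(\nu\|\pi)} .$$

**Theorem 3 (General models).** *For any model, prior, side information and blackboard protocol,*

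$$\sqrt{I(\theta;W,Y)}\le\sqrt{I(\theta;W)}+\sqrt{6\eta\, n2^k}.$$

*In particular, $I(\theta;Y)\le6\eta n2^k$ without side information.*

### 2.3. Applications

There is no side information in the statements below. We begin with the two models discussed in the errata.

**Corollary 4 (Distribution estimation).** *Let $P_\theta$ be the distribution on $[d]$ with probability vector $\theta$. If $\pi$ is $K$-sub-Gaussian with mean $(1/d,\dots,1/d)$, then every blackboard protocol satisfies $I(\theta;Y)\le12\,dK^2\,n2^k$.*

**Corollary 5 (Gaussian location model).** *Let $\pi$ have covariance $\delta^2I_d$ and be $L\delta$-sub-Gaussian. Put $T=nk\delta^2/\sigma^2$, and assume $k\le d$, $d\delta^2\le k\sigma^2$ and $T\le d$. Then the supremum of $I(\theta;Y)$ over blackboard protocols is of order $T$, and a simultaneous protocol attains this order. The constants depend only on $L$.*

Sub-Gaussian priors with a common mean are closed under mixing, so Theorem 1 also gives a Fano bound for composite hypotheses. Let $\pi_1,\dots,\pi_m$ be any $K$-sub-Gaussian priors with a common mean and total variances at most $k\sigma^2$. Applying (2) to their average, every blackboard protocol for identifying the prior has average error probability at least

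$$1-\frac{2C^2nkK^2/\sigma^2+\log 2}{\log m}.$$

Finally we return to the hypercube of [HÖW18], now with an arbitrary law for $U$. The *entropy deficit* of $U\in\{\pm1\}^d$ is $d\log2-H(U)$. We call $U$ *$t$-wise independent* if any $t$ of its coordinates are jointly uniform.

**Theorem 6 (Priors on the hypercube).** *Let $P_\theta=\mathcal N(\theta,\sigma^2I_d)$ and $\theta=\delta U$, with $d\delta^2\le\sigma^2$. Put $T=nk\delta^2/\sigma^2$, and let $0\le h\le d$.*

*(a) If $U$ has entropy deficit at most $h$, every blackboard protocol satisfies $I(U;Y)\lesssim T+\sqrt{hT}$.*

*(b) Let $k=1$, $t\ge2$ and $C_0t\le T\le d$, where $C_0$ is a universal constant. There exist a $t$-wise independent $U$ of entropy deficit at most $h$ and a sequential protocol with $I(U;Y)\gtrsim T+\sqrt{hT}$.*

*(c) If $k=1$ and $U$ is pairwise independent, every simultaneous protocol satisfies $I(U;Y)\le2T$.*

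Taking $h=d$ and $T\asymp t$ in (b) and (c) gives a gap of order $\sqrt{d/t}$. Hence no repair of the withdrawn step can rely only on a bounded number of moments of $U$.

Section 3 records the facts about protocols that we need. Sections 4 and 5 prove Theorems 1 and 3, and Section 6 contains discussions. The remaining proofs are in the appendices.

## 3. Representation of Blackboard Protocols

Fix a value of $W$. As in [HÖW18], a protocol is a binary tree. At an internal node $v$, sensor $l_v$ writes $1$ with probability $a_v(X_{l_v})$ and writes $0$ otherwise. Each sensor labels exactly $k$ nodes on every path from the root to a leaf. The protocol is *sequential* if the sensors speak once each in a fixed order, and *simultaneous* if each message also ignores the others.

For any node $v$, let $p_{i,v}(x)\in[0,1]$ be the product of the probabilities of the bits that sensor $i$ writes on the path to $v$, when $X_i=x$. Given the samples, $v$ is reached with probability $\prod_ip_{i,v}(X_i)$. Consequently the transcript has law

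$$Q_\theta(y)=\prod_{i=1}^n\mathbb E_{P_\theta}[p_{i,y}].\tag{3}$$

Moreover, given $\theta$ and $Y=y$, the samples are independent, with laws $d\mu_{i,y}\propto p_{i,y}\,dP_\theta$. Therefore

$$\mathsf{IC}=\mathbb E\sum_{i=1}^nD(\mu_{i,Y}\|P_\theta),\qquad\sum_yQ_\theta(y)\,\mu_{i,y}=P_\theta .\tag{4}$$

We also need a version of [HÖW18, Lemma 10] for internal nodes.

**Lemma 7.** *For each $i$ and $\theta$, we have $\sum_{v:\,l_v=i}\prod_{j\ne i}\mathbb E_{P_\theta}[p_{j,v}]=2^k-1$.*

*Proof.* Replace the bits of sensor $i$ by fair coins. A node at which $i$ has already written $b$ bits is then reached with probability $2^{-b}\prod_{j\neq i}\mathbb E_{P_\theta}[p_{j,v}]$. For each $0\le b<k$, exactly one such node with label $i$ is visited. The sum is therefore $\sum_{b<k}2^b$. ∎

## 4. Proof of Theorem 1 via a Gaussian Coupling

By scaling and translation, assume $\sigma=1$ and $\mathbb E\theta=0$.

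We compare $Q_\theta$ with the law of the transcript under a random perturbation $\xi$ of $\theta$. The comparison averages over $\xi$ with $\theta$ held fixed, so the dependence of the weights on $\theta$ causes no difficulty. Its price is the information that the transcript carries about $\xi$. We arrange for $\xi$ to be exactly Gaussian, in a way that makes this price a small fraction of the quantity being bounded.

### 4.1. Preliminaries

Let $\mathcal L(s)$ be the class of laws on $\mathbb R^d$ with density $e^{-\|z\|^2/(2s)-\varphi(z)}$ for a convex $\varphi$. We use the following standard facts about $\zeta\sim\rho\in\mathcal L(s)$; see [BGL14, SW14].

- The Poincaré inequality $\mathrm{Var}\,g(\zeta)\le s\,\mathbb E\|\nabla g(\zeta)\|^2$ holds. In particular, $\mathrm{Cov}(\zeta)\preceq sI$.
- The transport and log-Sobolev inequalities hold:
$$\mathsf W_2^2(\nu,\rho)\le2sD(\nu\|\rho)\le s^2\,\mathbb E_\nu\|\nabla\log(d\nu/d\rho)\|^2.$$
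- For bounded $g$, the transport inequality has the dual form
$$\mathbb E\exp\Big(\inf_z\Big[g(z)+\frac{\|\zeta-z\|^2}{2s}\Big]\Big)\le e^{\mathbb Eg(\zeta)}.\tag{5}$$
- Convolution maps $\mathcal L(s)\times\mathcal L(s')$ into $\mathcal L(s+s')$.

We also use the decay of entropy along the Ornstein–Uhlenbeck semigroup. For $s\ge s_0$,

$$D\big(\nu*\mathcal N(0,(s-s_0)I)\,\big\|\,\mathcal N(0,sI)\big)\le\frac{s_0}{s}\,D\big(\nu\,\|\,\mathcal N(0,s_0I)\big).\tag{6}$$

Sub-Gaussianity enters only through the following known result.

**Lemma 8** ([vH25, Theorem 1.1] and [HST26, Proposition 3.3]). *There is a universal $c_0$ with the following property. Any centered, finitely supported, $K$-sub-Gaussian $\theta$ can be coupled with $\xi_0\sim\mathcal N(0,s_0I)$, where $s_0=c_0K^2$, so that the conditional law of $\xi_0-\theta$ given $\theta$ is centered and belongs to $\mathcal L(s_0)$.*

Indeed, the first reference shows that $\theta$ is dominated by $\xi_0/2$ in convex order when $c_0$ is large enough. The second then gives a coupling with $\mathbb E[\xi_0|\theta]=\theta$ in which each function $x\mapsto\mathbb P(\theta=\vartheta\mid\xi_0=x)$ is log-concave.

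### 4.2. Two inequalities for Gaussian smoothing

In this subsection $0<s\le1/4$, and $\zeta$ is centered with law in $\mathcal L(s)$. Let $Z\sim P\triangleq\mathcal N(0,I)$ be independent of $\zeta$. Let $\widetilde P$ be the law of $\zeta+\sqrt{1-s}\,Z$, and define

$$\psi\triangleq\log\frac{dP}{d\widetilde P},\qquad\Delta\triangleq sd-\mathbb E\|\zeta\|^2 .$$

The first inequality shows that $\widetilde P$ is close to $P$. The factor $s$ in it is essential.

**Lemma 9.** $\mathbb E_P\psi=D(P\|\widetilde P)\le2s\Delta$.

*Proof.* Differentiating the density of $\widetilde P$ twice gives

$$I+\nabla^2\psi(x)=\frac{I}{1-s}-\frac{\mathrm{Cov}(\zeta\mid\zeta+\sqrt{1-s}\,Z=x)}{(1-s)^2}.$$

The conditional law on the right belongs to $\mathcal L(s(1-s))$. Hence $0\preceq\nabla^2\psi\preceq\lambda I$ with $\lambda=s/(1-s)$. In particular $\widetilde P\in\mathcal L(1)$.

Let $X\sim\widetilde P$ and $A=\mathbb E\|\nabla\psi(X)\|^2$. Note that $\mathbb EX=0$ and $\mathbb E\|X\|^2=d-\Delta$. Integration by parts against the density $\propto e^{-\|x\|^2/2-\psi(x)}$ gives

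$$\mathbb E\nabla\psi(X)=0,\qquad\mathbb E\langle X,\nabla\psi(X)\rangle=\Delta,\qquad\mathbb E\operatorname{tr}\nabla^2\psi(X)=\Delta+A .$$

Applying the Poincaré inequality to each coordinate of $\nabla\psi$, we get

$$A\le\mathbb E\|\nabla^2\psi(X)\|_F^2\le\lambda(\Delta+A),\qquad\text{so}\qquad A\le\frac{s\Delta}{1-2s}.$$

The transport and log-Sobolev inequalities for $P$ give $\mathsf W_2^2(\widetilde P,P)\le A$. Since $\nabla\psi$ is $\lambda$-Lipschitz, it follows that $\mathbb E_P\|\nabla\psi\|^2\le(1+\lambda)^2A$. The log-Sobolev inequality for $\widetilde P$ now yields

$$D(P\|\widetilde P)\le\frac12(1+\lambda)^2A\le\frac{s\Delta}{2(1-s)^2(1-2s)}\le2s\Delta .\qquad∎$$

The second inequality controls a single factor of (3). Write $R_zf\triangleq\mathbb Ef(z+\sqrt{1-s}\,Z)$.

**Lemma 10.** *Let $f:\mathbb R^d\to[0,1]$ satisfy $\mathbb E_Pf>0$, and let $d\mu=f\,dP/\mathbb E_Pf$. Then*

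$$\log\mathbb E_Pf-\mathbb E\log R_\zeta f\le\frac{s\,D(\mu\|P)+\mathbb E_\mu\psi}{1-s}.$$

*Proof.* Put $q=1-s$. We first show that

$$\log\mathbb E_{\widetilde P}f^q\le q\,\mathbb E\log R_\zeta f.\tag{7}$$

For Gaussian $\zeta$ this is a case of Borell's reverse hypercontractivity [Bor82]. We use infimum convolution, in the spirit of [BGL01]. By monotone convergence we may assume in (7) that $f$ is bounded away from zero.

Let $\Lambda$ be the likelihood ratio of $\mathcal N(z',qI)$ to $\mathcal N(z,qI)$. Hölder's inequality gives

$$R_{z'}(f^q)=R_z(f^q\Lambda)\le(R_zf)^q\big(R_z\Lambda^{1/s}\big)^{s}=(R_zf)^q\exp\Big(\frac{\|z-z'\|^2}{2s}\Big).$$

Take the infimum over $z$, set $z'=\zeta$ and average. Then (5) with $g(z)=q\log R_zf$ gives (7).

Next, the variational formula for the KL divergence gives

$$\log\mathbb E_{\widetilde P}f^q\ge q\,\mathbb E_\mu\log f-D(\mu\|\widetilde P).$$

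Substitute $\mathbb E_\mu\log f=\log\mathbb E_Pf+D(\mu\|P)$ and $D(\mu\|\widetilde P)=D(\mu\|P)+\mathbb E_\mu\psi$, and combine the result with (7). ∎

### 4.3. Completing the proof

Put $I_0=I(\theta;W)$, $I_1=I(\theta;W,Y)$ and $M=\mathsf{IC}+nV$. We show that

$$(I_1-I_0)^2\le12\,s_0MI_1 .\tag{8}$$

This implies (1), because $\sqrt{I_1}-\sqrt{I_0}\le(I_1-I_0)/\sqrt{I_1}$ when $I_1>0$.

Assume first that $\pi$ has finite support, and consider any $s$ with $s_0\le s\le1/4$. Draw $\xi_0$ as in Lemma 8, conditionally independent of $(W,X^n,Y)$ given $\theta$. Let $\xi=\xi_0+\sqrt{s-s_0}\,G$, where $G$ is an independent standard Gaussian vector.

Given $\theta$, the vector $\zeta=\xi-\theta$ is centered and has law in $\mathcal L(s)$. Let $\Delta_\theta$ be the corresponding value of $\Delta$. Since $sd=\mathbb E\|\xi\|^2=V+\mathbb E\|\zeta\|^2$, we have $\mathbb E\Delta_\theta=V$.

By the chain rule,

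$$I_1-I_0=I(\theta,\xi;Y|W)\le I(\xi;W,Y)+I(\theta;Y\mid W,\xi).\tag{9}$$

For the first term, apply (6) to the conditional law of $\xi_0$ given $(W,Y)$. Together with data processing, this gives

$$I(\xi;W,Y)\le\frac{s_0}sI(\xi_0;W,Y)\le\frac{s_0}sI_1 .\tag{10}$$

For the second term, let $\widetilde Q_\xi(y)=\prod_iR_\xi\, p_{i,y}$. This is the law of the transcript when the samples are i.i.d. $\mathcal N(\xi,(1-s)I)$, and it is determined by $(W,\xi)$. Hence

$$\begin{aligned}
I(\theta;Y\mid W,\xi)&\overset{\rm(a)}\le\mathbb E\log\frac{Q_\theta(Y)}{\widetilde Q_\xi(Y)}\\
&\overset{\rm(b)}=\mathbb E_{\theta,W}\sum_{i=1}^n\sum_yQ_\theta(y)\Big(\log\mathbb E_{P_\theta}[p_{i,y}]-\mathbb E_{\xi|\theta}\log R_\xi\, p_{i,y}\Big)\\
&\overset{\rm(c)}\le\frac{s\,\mathsf{IC}+2sn\,\mathbb E\Delta_\theta}{1-s}\le3sM .
\end{aligned}\tag{11}$$

Here (a) is the variational bound for mutual information. Step (b) uses (3) and the conditional independence of $\xi$ and $Y$ given $(\theta,W)$. Step (c) applies Lemma 10 to $f=p_{i,y}(\theta+\cdot)$, sums over $y$ using both identities in (4), and then applies Lemma 9.

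Combining (9)–(11), we obtain

$$I_1-I_0\le\frac{s_0}sI_1+3sM.\tag{12}$$

This is trivially true for $s<s_0$. It also holds for $s>1/4$, because

$$I_1-I_0\le I(\theta;X^n|W)\le\mathbb E\,D(P_\theta^{\otimes n}\|P_0^{\otimes n})=\frac{nV}2\le\frac M2.$$

Thus (12) holds for every $s>0$, and minimizing over $s$ gives (8).

For a general prior, let $\theta_m=\mathbb E[\theta|\mathcal G_m]$, where the $\mathcal G_m$ are finite $\sigma$-fields increasing to the one generated by $\theta$. By Jensen's inequality, $\theta_m$ is $K$-sub-Gaussian with total variance at most $V$. Also $I(\theta_m;W)\le I_0$, and $\theta_m\to\theta$ almost surely.

Run the same protocol, with the same $W$, on samples from $P_{\theta_m}$. The transcript takes finitely many values, and $\vartheta\mapsto P_\vartheta^{\otimes n}$ is continuous in total variation. By bounded convergence, the information gain and information cost converge to $I_1-I_0$ and $\mathsf{IC}$. Hence (8) passes to the limit. ∎

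## 5. Proof of Theorem 3 via a Fresh Sample

The idea is that a short message which is informative about $\theta$ must also be informative about a fresh sample. The comparison with diagonal terms below resembles the information ratio bound of [RV16].

**Lemma 11.** *If $S$ and $S'$ take $m$ values and are conditionally i.i.d. given $\theta$, then $I(\theta;S)^2\le2m\,I(S;S')$.*

*Proof.* Let $q_a=\mathbb P(S=a)$ and $\rho_{ab}=\mathbb P(S=a,S'=b)/(q_aq_b)$, omitting values with $q_a=0$. Note that $\rho_{aa}\ge1$. By Jensen's inequality,

$$I(\theta;S)=\sum_aq_a\,\mathbb E\Big[\log\frac{\mathbb P(S=a|\theta)}{q_a}\,\Big|\,S=a\Big]\le\sum_aq_a\log\rho_{aa}.$$

The function $\phi(\rho)=\rho\log\rho-\rho+1$ is nonnegative, and comparing derivatives shows that $\phi(\rho)\ge\frac12\log^2\rho$ for $\rho\ge1$. Therefore

$$I(S;S')=\sum_{a,b}q_aq_b\,\phi(\rho_{ab})\ge\frac12\sum_a(q_a\log\rho_{aa})^2 .$$

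The Cauchy–Schwarz inequality completes the proof. ∎

We now simulate the protocol by rejection sampling, as is done for local privacy in [JMNR19]. At a node $v$ with label $i$, draw a fresh $X\sim P_\theta$ and output

- the symbol $1$ with probability $p_{i,v}(X)\,a_v(X)$,
- the symbol $0$ with probability $p_{i,v}(X)(1-a_v(X))$,
- the symbol $\perp$ otherwise.

After $\perp$ we stay at $v$, and otherwise we move to the indicated child. Once a leaf is reached, we output $\perp$ forever.

Given $(\theta,W)$, the simulation leaves $v$ through the edge $1$ with probability $\mathbb E_{P_\theta}[p_{i,v}a_v]/\mathbb E_{P_\theta}[p_{i,v}]$. This is the probability in the original protocol, so the final leaf has law $Q_\theta$.

A visit to $v$ takes $1/\mathbb E_{P_\theta}[p_{i,v}]$ draws on average, and occurs with probability $\prod_j\mathbb E_{P_\theta}[p_{j,v}]$. By Lemma 7, the total number $N$ of draws satisfies $\mathbb EN\le n2^k$.

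Let $S_1,S_2,\dots$ be the output symbols, and let $X'\sim P_\theta$ be one further sample. Condition on a history $H_r=(W,S^{r-1})$ for which $N\ge r$. Applying the current rule to $X'$ produces a conditionally i.i.d. copy of $S_r$. Lemma 11 with $m=3$, data processing, and Cauchy–Schwarz over histories give

$$I(\theta;S_r|H_r)\le\sqrt{6\,\mathbb P(N\ge r)\,I(X';S_r|H_r)} .$$

Put $F_r=I(\theta;W,S^r)$. Summing and using Cauchy–Schwarz again,

$$F_r-F_0\le\sqrt{6\,\mathbb EN\cdot I(X';W,S^r)}\le\sqrt{6n2^k\,\eta F_r}.$$

The last step applies the definition of $\eta$ to the posterior of $\theta$ given $(W,S^r)$. Hence $\sqrt{F_r}\le\sqrt{F_0}+\sqrt{6\eta n2^k}$. The leaf is a function of $(W,S^\infty)$, so letting $r\to\infty$ proves the theorem. ∎

## 6. Discussions

### 6.1. Comparison with strong data processing inequalities

The usual strong data processing inequality in distributed estimation reads $I(\theta;Y_i)\le\gamma^*I(X_i;Y_i)$. It concerns the backward channel from the sample to the parameter. To apply it round by round, one must control $\gamma^*$ for the posteriors that the protocol creates.

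Theorems 1 and 3 use a contraction in the forward direction, towards $\xi$ or $X'$. This contraction is applied once, to the entire transcript, and so involves only the original prior.

Auxiliary noisy copies of a source are a classical device in converse proofs [Oza80], and reverse hypercontractivity is used for converses in [LvHV19]. Here the logarithm in Lemma 10 turns the product (3) into a sum, which is why the order of the speakers plays no role.

### 6.2. Limitations

Theorem 2 needs side information. Without it, sub-Gaussianity is sufficient but not necessary: in dimension one, $I(\theta;Y)\le nV/(2\sigma^2)$ for every prior of finite variance. The lower bound in Theorem 6 is proved only for $k=1$, and we have not determined the worst case over $t$-wise independent priors when $T\ll t$.

## Appendix A. Proof of Theorem 2

Fix a unit vector $v$ and $r>0$. Let $m$ be a median of $S=\langle v,\theta\rangle$, and put $p=\mathbb P(S\ge m+r)\le1/2$. We may assume $p>0$.

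Set $W=1$ when $S\ge m+r$. When $S\le m$, set $W=1$ with probability $p/\mathbb P(S\le m)$. In all other cases set $W=0$. Then $\mathbb P(W=1)=2p$, so

$$I_0\triangleq I(\theta;W)\le H(W)\le2p\log\frac e{2p}.$$

Given $W=1$, the bit $B=\mathbb 1\{S\ge m+r\}$ is uniform.

Let $\sigma\ge r$ and $n=\lceil54\sigma^2/r^2\rceil$. If $W=0$, every sensor writes $0$. If $W=1$, sensor $i$ writes $\mathbb 1\{\langle v,X_i\rangle>m+r/2\}$. Thus $\mathsf{IC}\le2pn$.

Given $W=1$ and $\theta$, each bit equals $B$ with probability at least $\Phi(r/2\sigma)\ge\frac12+\frac r{6\sigma}$. By Hoeffding's inequality, the majority errs with probability at most $e^{-3}$. Fano's inequality gives $I(B;Y|W=1)\ge1/4$, so $I(\theta;Y|W)\ge p/2$.

Since $I_0+p/2\le2p\log(e/p)$, the hypothesis implies

$$\sqrt{\frac p{32\log(e/p)}}\le\sqrt{I_0+p/2}-\sqrt{I_0}\le\frac\kappa\sigma\sqrt{2pn+\frac{nV}{\sigma^2}} .$$

As $\sigma\to\infty$, the right side tends to $\kappa\sqrt{108p}/r$. Hence $p\le e\cdot\exp(-r^2/(3456\kappa^2))$.

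The same bound holds for $-v$. Every marginal therefore has Gaussian tails at scale $\kappa$ about its median. By the standard equivalence of the definitions of sub-Gaussianity, $\pi$ is $C\kappa$-sub-Gaussian. ∎

## Appendix B. Proofs of Corollaries 4 and 5

For a $K$-sub-Gaussian prior, the variational formula applied to linear functions gives

$$\|\mathbb E_\nu\theta-\mathbb E_\pi\theta\|^2\le2K^2D(\nu\|\pi).\tag{13}$$

**Corollary 4.** We have $D(P_\nu\|P_\pi)\le\chi^2(P_\nu\|P_\pi)=d\,\|\mathbb E_\nu\theta-\mathbb E_\pi\theta\|^2$. By (13), $\eta\le2dK^2$, and Theorem 3 applies. ∎

**Corollary 5.** The upper bound is (2). For the lower bound, take $\sigma=1$ and $\mathbb E\theta=0$, so that $\delta\le1$.

Assign coordinates to sensors cyclically, and let each sensor report the signs of its $k$ coordinates. Coordinate $j$ receives $m_j\le nk/d+1$ signs, so $m_j\delta^2\le2$. Let $A_j$ be the sum of these signs. Each sign has conditional mean $g(\theta_j)$, where $g=2\Phi-1$.

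Since $\mathbb E\theta_j^4\lesssim L^4\delta^4$, the Paley–Zygmund inequality bounds $\mathbb P(|\theta_j|\ge\delta/2)$ below in terms of $L$. Using also $xg(x)\ge0$ and $|g(x)|\le|x|$, we obtain

$$\mathbb E[\theta_jA_j]\ge c_Lm_j\delta^2,\qquad\mathbb EA_j^2\le m_j+m_j^2\delta^2\le3m_j .$$

By Cauchy–Schwarz, $\mathbb E(\mathbb E[\theta_j|Y])^2\ge c_L^2m_j\delta^4/3$. Summing over $j$ and applying (13) to the posterior gives $I(\theta;Y)\ge c_L^2T/(6L^2)$. ∎

## Appendix C. Proof of Theorem 6

Take $\sigma=1$ throughout.

### C.1. Proof of (a)

Condition on the public randomness. Let $W$ be uniform on $\{\pm1\}^d$ and independent of $U$. Put $\theta'=\delta\,W\odot U$, where $\odot$ is the coordinatewise product.

Then $\theta'$ is uniform on $\{\pm\delta\}^d$. It is therefore $\delta$-sub-Gaussian with total variance at most $1$, and $I(\theta';W)=d\log2-H(U)\le h$.

Sensors holding $X_i'\sim\mathcal N(\theta',I)$ and knowing $W$ can run the given protocol on $W\odot X_i'\sim\mathcal N(\delta U,I)$. By (1),

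$$I(U;Y)=I(\theta';Y|W)\le2C\sqrt{2hT}+2C^2T.\qquad∎$$

### C.2. Proof of (b)

If $h\le T$, use the uniform prior and Corollary 5. Now assume $h>T$. We take $C_0=13000$. Since higher independence implies lower, we may increase $t$ to $\lfloor T/C_0\rfloor$.

The prior will consist of blocks of growing length. Each block is masked by a $t$-wise independent string, and it encodes the seed of the next mask.

**The prior.** Put $\ell=11t$ and $N_j=16\cdot4^j\ell$. Let $J$ be the largest index with $2N_J\le h$. Then $J\ge1$, $N_J>h/8$ and $\sum_{j\le J}N_j\le h$.

Let $S_0,\dots,S_{J+1}$ be independent uniform binary strings, of lengths

$$\ell_j=(j+1)\ell\quad(0\le j\le J),\qquad\ell_{J+1}=2^J\ell .$$

We use two Gilbert–Varshamov estimates over $\mathbb F_2$, both of which follow from a union bound.

- In a random $N_j\times\ell_j$ matrix, every $t$ rows are linearly independent, except with probability at most $(eN_j/t)^t2^{-\ell_j}\le2^{-t}$.
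- For $m\le L/4$, a random $L\times m$ matrix maps every nonzero vector to a word of weight greater than $L/10$, except with probability at most $2^{-L/4}$. Call such a matrix a *good code*.

For $0\le j\le J$, choose an $N_j\times\ell_j$ matrix $G_j$ with the first property. Choose $G_0$ together with an $N_0\times\ell_1$ matrix $E_0$ so that $[G_0\ E_0]$ is also a good code. Put $L_0=N_0$ and $r_0=1$.

For $1\le j\le J$, let $E_j$ encode $\ell_{j+1}$ bits by a good code of length $L_j=4\ell_{j+1}\le N_j$, repeat each symbol $r_j=\lfloor N_j/L_j\rfloor$ times, and pad with zeros to length $N_j$. Define

$$B_j=G_jS_j+E_jS_{j+1}\in\mathbb F_2^{N_j},\qquad0\le j\le J .$$

Let $U$ consist of the blocks $(-1)^{B_j}$, followed by independent uniform signs. Its entropy deficit is at most $h$.

The seeds $S_{j+1},\dots,S_{J+1}$ determine all blocks after $B_j$, and conditionally on these seeds any $t$ coordinates of $B_j$ are uniform. Backward induction on $j$ shows that $U$ is $t$-wise independent.

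**The protocol.** Stage $0$ decodes $(S_0,S_1)$. Stage $j\ge1$ decodes $S_{j+1}$ using the estimate $\widehat S_j$ from the previous stage.

In stage $j$, each of the $L_j$ code symbols is assigned $\lceil27/(\delta^2r_j)\rceil$ fresh sensors, which report the sign of $\langle v,X_i\rangle$. For $j=0$, the vector $v$ is the corresponding coordinate vector. For $j\ge1$, it is supported on the $r_j$ copies of the symbol, where its entries are those of $(-1)^{G_j\widehat S_j}/\sqrt{r_j}$. We take a majority for each symbol and decode to the nearest codeword.

Suppose the previous stages succeeded. Then $\langle v,X_i\rangle$ has mean $\pm\delta\sqrt{r_j}$, with sign given by the symbol. As $\delta^2r_j\le1$, each report is correct with probability at least $\frac12+\delta\sqrt{r_j}/3$.

Given the seeds and the past, the majorities therefore err independently, each with probability at most $e^{-6}$. Decoding fails only if more than $L_j/20$ of them err, which has probability at most $(20e^{-5})^{L_j/20}\le e^{-L_j/10}$. Since $L_j\ge4(j+1)\ell$, the total failure probability is below $1/4$.

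The number of sensors used is at most

$$\frac{56}{\delta^2}\sum_{j=0}^J\frac{L_j^2}{N_j}\le\frac{56\,\ell}{\delta^2}\Big(16+\sum_{j\ge1}\frac{(j+2)^2}{4^j}+1\Big)\le\frac{C_0t}{\delta^2}\le n .$$

The remaining sensors write $0$. By Fano's inequality,

$$I(U;Y)\ge I(S_{J+1};Y)\ge\Big(\frac34\,2^J\ell-1\Big)\log2\gtrsim\sqrt{\ell N_J}\gtrsim\sqrt{hT}.$$

This proves (b), since $h>T$. ∎

### C.3. Proof of (c)

Condition on the public randomness. The messages are independent given $\theta$, so $I(U;Y)$ is at most the sum over sensors of the expected $\chi^2$-divergence from the law of the message under $P_0$.

Suppose a sensor writes $1$ with probability $a(X)$, and put $\bar a=\mathbb E_{P_0}a$. If $\bar a\in\{0,1\}$ its message is constant. Otherwise its divergence is $(\mathbb E_{P_\theta}a-\bar a)^2/(\bar a(1-\bar a))$. The Hermite expansion of $a$ gives tensors $A_m$ with

$$\mathbb E_{P_\theta}a-\bar a=\sum_{m\ge1}\frac{\langle A_m,\theta^{\otimes m}\rangle}{\sqrt{m!}},\qquad\sum_{m\ge1}\|A_m\|_F^2=\mathrm{Var}_{P_0}(a)\le\bar a(1-\bar a).$$

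Let $A_m\theta$ denote contraction in one index. Since $\|\theta\|\le1$ and $\mathbb E\theta\theta^\top=\delta^2I$,

$$\mathbb E\langle A_m,\theta^{\otimes m}\rangle^2\le\mathbb E\|A_m\theta\|_F^2=\delta^2\|A_m\|_F^2 .$$

By Cauchy–Schwarz over $m$, each sensor contributes at most $(e-1)\delta^2$. Hence $I(U;Y)\le2T$. ∎
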